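# The sample cost of the initial set in best-subset splicing on Gaussian designs

Claude

*Autonomous unpublished manuscript*

**The splicing algorithm for best-subset selection starts from the $s$ predictors most correlated with the response. We ask how this choice affects the number of observations it needs. We assume independent Gaussian predictors, small noise, small splices and stopping threshold, and a mild bound on the spread of the coefficients. The number $s^*$ of true variables diverges and is at most $p^\theta$ for some $\theta<1$. Let $s\sim\lambda s^*$ with $\lambda\ge1$, and $n\sim2\alpha s^*\log(p/s^*)$. From a random initial set, the sharp threshold for selecting every true variable, in the worst case over signals, is $\alpha=1$. From the correlation-based set, it is the root $\alpha>1$ of $\alpha^3=\alpha^2+\lambda$. At the true size, the recommended start therefore raises the leading constant from $2$ to $2.931\ldots$, and the gap grows without bound with $\lambda$. Between the two thresholds there are signals for which the random start finds all true variables and the recommended start finds a vanishing fraction. If $s=s^*=p^{o(1)}$, the failure below $2.931\ldots$ persists for every splicing size.**

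best-subset selection | splicing | initialization | phase transition

> **Significance.** A better-fitting initial model is usually expected to help a local search. For splicing with small exchanges on Gaussian designs, it can do lasting harm. False predictors chosen for their correlation with the response absorb part of the weak signal and keep it hidden throughout the search. We compute the resulting worst-case loss in sample size exactly, to first order, and show that a random start removes it.

Iterative methods for subset selection need a first subset, and marginal correlation is a common way to get one. Consider the linear model

$$y=X\beta^*+\epsilon,\qquad X=(x_1,\dots,x_p)\in\mathbb R^{n\times p},\tag{1}$$

where $\beta^*$ has support $\mathcal A^*$ of size $s^*$. Best-subset selection minimizes $\|y-X\beta\|^2$ subject to $\|\beta\|_0\le s$. The ABESS algorithm of Zhu et al. (1) starts from the $s$ most correlated predictors and improves this set by exchanges called splices.

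Existing theory does not distinguish between starts. The guarantees for splicing (1, 2) and for related exchange methods (3, 4) rest on restricted eigenvalue conditions. Under the conditions of ref. 2, the start affects only the number of iterations, and in refs. 2 and 4 a larger $s$ weakens the requirement on the design. For Gaussian designs, Gamarnik and Zadik (5) show that single-swap search succeeds from every start when $n\ge Cs^*\log p$, with $C$ unspecified. Cartis and Thompson (6) give sufficient conditions for hard thresholding by analyzing its fixed points.

Sharp constants are known for other methods. The LASSO recovers the signed support at $n\sim2s^*\log(p-s^*)$ (7), and that many observations suffice for orthogonal matching pursuit (8). Noiseless basis pursuit needs $n\sim2s^*\log(p/s^*)$ (9). It is also known that marginal screening alone can miss weak variables when strong ones are present (10, 11). The usual remedy is to iterate on residuals (10), as splicing does. We have not found earlier work asking whether those iterations undo the effect of the screening step.

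We show that they need not, and we determine the cost. First, with small splices, a random start attains the constant of basis pursuit. When $s^*=p^\theta$, this improves on the LASSO threshold and the matching pursuit guarantee by the factor $1-\theta$. Second, the correlation start has a strictly larger sharp threshold, which increases with $s$. Third, at $s=s^*=p^{o(1)}$, larger splices do not lower that threshold. The proofs follow the actual path of the algorithm, extending a decoupling idea of Tropp and Gilbert (12) to paths on which false variables do enter.

We write $\|\cdot\|$ for the Euclidean or operator norm, $X_U$ for the columns indexed by $U$, and

$$b=\min_{j\in\mathcal A^*}|\beta_j^*|,\qquad L=\log(p/s^*).$$

Variables in $\mathcal A^*$ are *true* and the others are *false*. "Whp" means with probability tending to one. We divide the data by $\sqrt n$, so that columns have norm close to one and $\sigma^2=\|\epsilon\|^2$ is the average squared error on the original scale.

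## Method

**Splicing.** For an active set $\mathcal A$, let $\hat\beta$ be the least-squares fit on $\mathcal A$, and put

$$r=y-X\hat\beta,\qquad d=X^\top r,\qquad R(\mathcal A)=\|r\|^2 .$$

The loss is $R/2$. The backward and forward sacrifices of ref. 1 are

$$\xi_j=\tfrac12\|x_j\|^2\hat\beta_j^2\quad(j\in\mathcal A),\qquad \zeta_j=\frac{d_j^2}{2\|x_j\|^2}\quad(j\notin\mathcal A).$$

We study Algorithms 1 and 2 of that paper, writing $K\le s$ for the maximum splicing size and $\tau$ for the threshold.

**Algorithm: splicing at size $s$.**

1. Start from a set $\mathcal A^0$ of size $s$.
2. For each $k\le K$, exchange the $k$ active variables with smallest $\xi_j$ for the $k$ inactive variables with largest $\zeta_j$, and refit.
3. If the best candidate lowers the loss by at least $\tau$, move to it and return to step 2. Otherwise output the current set $\hat{\mathcal A}$.

**Two initial sets.** The *screening start*, used in ref. 1, consists of the $s$ variables with largest $|x_j^\top y|/\|x_j\|$. The *random start* is a uniformly random $s$-set, independent of the data.

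**Masking.** The following heuristic explains the results. Let $\|\beta^*\|=1$ and $n\sim2\alpha s^*L$. Define the *score* of a column $x$ against a vector $r$ by

$$z(x,r)=\frac{n}{2L}\,\frac{(x^\top r)^2}{\|x\|^2\|r\|^2}.$$

Forward sacrifices are ranked by score, and the best $s$ false columns have scores near $1$.

Suppose one strong variable is accompanied by $s^*-1$ equal weak ones whose squared coefficients sum to $W$. Against $y$, a weak variable has score about $\alpha W$, so screening misses it if $W<1/\alpha$. Once the strong variable is fitted, the weak score would rise to $\alpha$. The screened false variables, however, were chosen for their correlation with $y$, and they shrink the weak part of the residual by the factor $1/(1+\lambda W/\alpha)$. At $W=1/\alpha$, the weak score is therefore only

$$\frac{\alpha^3}{\alpha^2+\lambda}.$$

If this is below $1$, false variables keep winning the competition to enter.

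## Theoretical Results

**Conditions.** Put $\Lambda=\log\{2\|\beta^*\|^2/(s^*b^2)\}$, which measures the spread of the coefficients.

1. The entries of $X$ are independent $N(0,1/n)$, and $\beta^*$ and $\epsilon$ are fixed. For constants $\theta<1$, $\alpha>0$ and $\lambda\ge1$,
$$s^*\to\infty,\quad s^*\le p^\theta,\quad s\ge s^*,\quad \frac{s}{s^*}\to\lambda,\quad \frac{n}{2s^*L}\to\alpha .$$
2. $\sigma^2(s-s^*+1)=o(s^*b^2)$ and $0<\tau=o(b^2)$.
3. $K\Lambda=o(s^*)$ and $\Lambda\le p^{o(1)}$.
4. $Kb^2/\tau\le p^{o(1)}$.

*Remark 1:* Random errors independent of $X$ are covered by conditioning. At $s=s^*$, the noise requirement is $s^*b^2/\sigma^2\to\infty$, as in ref. 8. For $\lambda>1$ it is $\sigma=o(b)$.

*Remark 2:* Condition 3 is used for recovery and condition 4 for failure. Both hold, for example, when $K$ is fixed, $\|\beta^*\|/b$ is polynomial in $s^*$, and $\tau=b^2/\log s^*$.

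**Sharp Thresholds.** A signal is *flat* if its nonzero coefficients are equal. It is *two-level with weak share* $W\in(0,1)$ if one coefficient carries the fraction $1-W$ of $\|\beta^*\|^2$ and the other $s^*-1$ are equal. Let $\alpha_\lambda>1$ be the real root of

$$\alpha^3=\alpha^2+\lambda .\tag{2}$$

**Theorem 1 (Random start).** *Assume conditions 1 and 2, and use the random start.*

(i) *If $\alpha>1$ and condition 3 holds, then $\hat{\mathcal A}\supseteq\mathcal A^*$ whp. If also $s=s^*$, the algorithm stops at $\mathcal A^*$ after $O(s^*\Lambda)$ iterations whp.*

(ii) *If $\alpha<1$, the signal is flat, and condition 4 holds, then $|\hat{\mathcal A}\cap\mathcal A^*|=o_P(s^*)$. The same is true for the screening start.*

**Theorem 2 (Screening start).** *Assume conditions 1 and 2, and use the screening start.*

(i) *If $\alpha>\alpha_\lambda$ and condition 3 holds, the conclusions of Theorem 1(i) hold.*

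(ii) *Let $1\le\alpha<\alpha_\lambda$, and let the signal be two-level with a fixed weak share satisfying*

$$\alpha(\alpha-1)/\lambda<W<1/\alpha .\tag{3}$$

*If $K=o(s^*)$ and condition 4 holds, then $|\hat{\mathcal A}\cap\mathcal A^*|=o_P(s^*)$.*

The interval in Eq. 3 is nonempty exactly when $\alpha<\alpha_\lambda$. Under conditions 1–4, the worst-case thresholds for $n/(s^*L)$ are thus as follows.

| $s/s^*$ | 1 | 2 | 4 | 18 | $\lambda\to\infty$ |
|---|---|---|---|---|---|
| Random start | 2 | 2 | 2 | 2 | 2 |
| Screening start | 2.931… | 3.391… | 4 | 6 | $\sim2\lambda^{1/3}$ |

Two-level signals have bounded $\Lambda$, so the two theorems can be applied to the same data.

**Corollary 1.** *Assume conditions 1, 2 and 4, $K=o(s^*)$, and $1<\alpha<\alpha_\lambda$. For a two-level signal satisfying Eq. 3, whp the random start selects every true variable, while the screening start selects a vanishing fraction of them.*

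**Large Splices.** Ref. 1 suggests trying all splicing sizes up to $s$. This does not repair the screening start, and it removes the advantage of the random one.

**Theorem 3.** *Let $s=s^*$ and $1\le\alpha<\alpha_1=1.4655\ldots$. There is a $W$, depending only on $\alpha$, such that under conditions 1, 2 and 4 the two-level signal with weak share $W$ gives $|\hat{\mathcal A}\cap\mathcal A^*|=o_P(s^*)$ in each of these cases:*

(i) *the screening start, with any $K$ allowed by condition 4;*

(ii) *the random start, with $K=s$.*

Condition 4 allows $K=s$ when $s$ and $b^2/\tau$ are at most $p^{o(1)}$.

*Remark 3:* The full ABESS procedure of ref. 1 runs the screening start at each size and then selects a size. It can return $\mathcal A^*$ only if the run at size $s^*$ does. The failures at $s=s^*$ therefore rule out exact recovery for every information criterion. This does not conflict with the consistency theorem in ref. 1, which assumes $s^*\log p=o(n)$.

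## Summary

On Gaussian designs with small noise and small splices, the initial set determines the leading constant in the sample complexity of splicing. A random start needs $2s^*\log(p/s^*)$ observations. The screening start needs $\alpha_\lambda$ times as many in the worst case, and enlarging the fitted model increases this factor.

The results are asymptotic, and we do not quantify finite-sample corrections. For $K$ proportional to $s$ we prove only failure results, so the exact threshold there remains open. We also do not treat correlated predictors, warm starts along the path of sizes, or selection of $s$ at these sample sizes.

## Appendix: Proofs

Scale the problem so that $\|\beta^*\|=1$. Then $s^*b^2\le1$, $\sigma=o(1)$, and $\|y\|\to1$ in probability. By rotation invariance, we may take the direction of $\epsilon$ to be uniform and independent of $X$. Condition 1 gives $L\asymp\log p$, $s=o(n)$ and $\log p=o(n)$.

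Fix a small $\gamma>0$, and put $\delta=\sqrt\gamma$ and $k_0=\lceil\gamma s^*\rceil$. The constants $c$, $C$ and those in $O(\delta)$ do not depend on $\gamma$. Terms that are $o(1)$ are absorbed into $O(\delta)$.

For an active set of size $s$, write

$$M=\mathcal A^*\setminus\mathcal A,\qquad F=\mathcal A\setminus\mathcal A^*,\qquad m=|M|,\qquad E=\|\beta^*_M\|^2 .$$

Thus $|F|=s-s^*+m\ge m$. Let $Q_k$ be the sum of the $k$ largest $d_j^2$, and $P_k$ the sum of the $k$ smallest active $\hat\beta_j^2$. Let $\Pi_U$ denote projection onto the span of $X_U$.

For $x\sim N(0,I/n)$ and fixed $r\ne0$, the standard spherical cap estimates give

$$P\{z(x,r)\ge\ell\}\le2e^{-\ell L}\ \text{ for all }\ell>0,\qquad P\{z(x,r)\ge\ell\}=e^{-\ell L+o(L)}\ \text{ for fixed }\ell>0.\tag{4}$$

### A. Uniform estimates

Let $\beta^o$ and $\epsilon^o$ be the least-squares fit and residual on $\mathcal A^*$.

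**Lemma 1.** *The following hold whp.*

(a) *Uniformly in $j$, $\|x_j\|=1+o(1)$. For constants $0<c_-<c_+$, the eigenvalues of $X_U^\top X_U$ lie in $[c_-,c_+]$ whenever $|U|\le2s$.*

(b) *Let $U_0$ be independent of $X$, of size $O(s)$. Then $\|X_U^\top X_U-I\|=O(\delta)$ for all $U=U_0\cup N$ with $|N|\le2k_0$. For $U=U_0$ the bound is $o(1)$.*

(c) *For fixed $\eta\in(0,1)$ and every $\mathcal A$ with $|\mathcal A|\le s$, at least $s$ inactive false columns have score at least $1-\eta$ against the residual of $\mathcal A$.*

(d) $\|\beta^o-\beta^*\|_\infty+\|X^\top\epsilon^o\|_\infty=O(\sigma/\sqrt{s^*})$.

*Proof.* For fixed $U$, the singular values of $X_U$ lie within $\sqrt{|U|/n}+t$ of $1$, except with probability $2e^{-nt^2/2}$ (13). There are $e^{o(n)}$ columns, $e^{O(n)}$ sets of size $2s$, and $e^{O(\gamma n)}$ sets $N$. Union bounds give (b) and all of (a) except $c_-$.

For a fixed unit vector $v$, $P(\|Xv\|\le t)\le(et^2)^{n/2}$. On each support, take a net of mesh $t/(2\sqrt{c_+})$, which has $e^{o(n)}$ points. A union bound with a sufficiently small constant $t$ gives $c_-$.

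For (c), fix $\mathcal A$ and condition on $\epsilon$ and $X_{\mathcal A\cup\mathcal A^*}$. By Eq. 4, the number of qualifying columns is binomial with mean at least $s^*e^{\eta L/2}$. It is below $s$ with probability at most $\exp(-cs^*e^{\eta L/2})$, and there are only $e^{O(s^*L)}$ sets.

Given $X$, each coordinate in (d) is the inner product of $\epsilon$ with a vector of bounded norm. The cap bound makes all of them $O(\sigma\sqrt{\log p/n})$. ∎

Let $\kappa$ bound the largest Gram eigenvalue over all sets of $2k$ columns. In a splice of size $k$, set the outgoing coefficients to zero and the incoming ones to $d_j/\kappa$. Since $d$ vanishes on $\mathcal A$, expanding the square shows that the splice lowers $R$ by at least

$$(1-o(1))\,Q_k/\kappa-(1+o(1))\,\kappa P_k .\tag{5}$$

The $o(1)$ terms account for the column norms in the sacrifices. We may always take $\kappa=c_+$, and for $k\le k_0$ we may take $\kappa=1+O(\delta)$.

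**Lemma 2.** *There is a constant $\eta_0>0$ such that, whp, a splice of size one lowers $R$ by at least $cb^2$ at every active set with $1\le m\le\eta_0s^*$.*

*Proof.* Put $h=X_M\beta^o_M$. By Lemma 1(d) and condition 2, $\|\beta^o_M\|\ge(1-o(1))b\sqrt m$. Since $\epsilon^o$ is orthogonal to the true columns and $|F|\le m(s-s^*+1)$,

$$\|\Pi_{\mathcal A}\epsilon^o\|\le C\|X_F^\top\epsilon^o\|=o(b\sqrt m).$$

The residual is $(I-\Pi_{\mathcal A})(h+\epsilon^o)$, and the Schur complement $X_M^\top(I-\Pi_{\mathcal A})X_M$ has eigenvalues at least $c_-$. Hence

$$\|d_M\|\ge(c_--o(1))\|\beta^o_M\|,\qquad \|\hat\beta_F\|\le C\|\Pi_{\mathcal A}h\|+o(\|\beta^o_M\|).$$

Apply Lemma 1(b) with $U_0=\mathcal A^*$ and a small constant $\gamma_0$ in place of $\gamma$. If $|F|\le\gamma_0s^*$, then $\|\Pi_{\mathcal A}h\|\le C\sqrt{\gamma_0}\|\beta^o_M\|$. For small $\gamma_0$ this gives $\|\hat\beta_F\|\le\|d_M\|/2$, and so $P_1\le\|d_M\|^2/(4m)$.

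If $|F|>\gamma_0s^*$, then $P_1\le C\|\beta^o_M\|^2/(\gamma_0s^*)$, which gives the same bound once $\eta_0$ is small. In both cases, Eq. 5 and $Q_1\ge\|d_M\|^2/m$ finish the proof. ∎

### B. The masking formula

Put $u=y/\|y\|$, so that $\|u-X\beta^*\|=o(1)$. For false $j$, let $a_j=x_j^\top u$. We define a *pool* $B$ of false variables. For the random start, $B=\mathcal A^0\setminus\mathcal A^*$. For the screening start,

$$B=\{j\notin\mathcal A^*:z(x_j,y)\ge\ell_0\},$$

where $\ell_0$ is chosen so that each false column belongs to $B$ with probability $2s/(p-s^*)$. Whp $s\le|B|\le3s$ for this pool. In both cases, therefore, $\mathcal A^0\subseteq\mathcal A^*\cup B$ whp.

For the screening pool, Eq. 4 gives $\ell_0\to1$ and $P(z\ge\ell\mid z\ge\ell_0)\le Ce^{-(\ell-1)L}$. Markov's inequality then yields

$$\sum_{j\in B}\big(|a_j|-(\alpha s^*)^{-1/2}\big)^2=o_P(1).$$

Lemma 1(b) gives $\|a_N\|=O(\delta)$ for every false set $N$ with $|N|\le k_0$, and also $\|a_B\|=o(1)$ for the random pool. Thus, whp, for all such $N$ and all $F\subseteq B\cup N$,

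$$\|a_F\|=\begin{cases}\sqrt{|F|/(\alpha s^*)}+O(\delta)&\text{(screening start)},\\ O(\delta)&\text{(random start)}.\end{cases}\tag{6}$$

**Lemma 3.** *Whp the following holds for every $s$-set $\mathcal A\subseteq\mathcal A^*\cup B\cup N$ with $|N|\le k_0$. Put $q=\|a_F\|^2$ and $w=1/(1+qE)$. Then*

$$\big|\sqrt R-\sqrt{wE}\big|+\|d_M-w\beta_M^*\|+\|\hat\beta_F-wEa_F\|=O(\delta\sqrt E+\sigma).$$

*Proof.* Let $\tilde x_j=x_j-a_ju$ for false $j$, and $\tilde x_j=x_j$ for true $j$. Condition on $X_{\mathcal A^*}$, $\epsilon$, and all pairs $(a_j,\|\tilde x_j\|)$ for false $j$. This determines the screening pool, while the directions of the false $\tilde x_j$ remain independent and uniform in $u^\perp$.

Resampling those pairs produces a Gaussian matrix independent of $B$, to which Lemma 1(b) applies with $U_0=\mathcal A^*\cup B$. On the sets in question, removing the resampled components along $u$ and restoring the lengths changes this matrix by $O(\delta)$ in norm. Hence $\|\tilde X_U^\top\tilde X_U-I\|=O(\delta)$ for $U=\mathcal A^*\cup F$.

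On $\mathbb R^U$, let $T=I+\beta^*a_F^\top$. The vectors $\beta^*$ and $a_F$ have disjoint supports and bounded norms, so $T$ and $T^{-1}$ are bounded. Moreover,

$$X_U=\tilde X_UT+(u-X\beta^*)a_F^\top .$$

The Gram matrix $G$ of $X_U$ is therefore within $O(\delta)$ of $T^\top T$.

Without noise, the three quantities are

$$\hat\beta_F=(G_{\mathcal A\mathcal A}^{-1}G_{\mathcal AM}\beta_M^*)_F,\qquad d_M=(G_{MM}-G_{M\mathcal A}G_{\mathcal A\mathcal A}^{-1}G_{\mathcal AM})\beta^*_M,\qquad R=d_M^\top\beta^*_M .$$

These are Lipschitz in $G$ on well-conditioned matrices. Noise changes $\hat\beta_F$, $d_M$ and $\sqrt R$ by $O(\sigma)$.

It remains to compute them for the design $T$. Its active true columns fit their own coordinates exactly, so the false coefficients $v$ minimize

$$E(1-a_F^\top v)^2+\|v\|^2 .$$

The minimizer is $v=wEa_F$, the minimum is $wE$, and the residual on $M$ is $w\beta^*_M$. ∎

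### C. Following the path

A union bound over iterations would cost a power of $s$ and lose the sharp constant. The next lemma avoids this by showing that the residual moves slowly.

**Lemma 4.** *Work on the event of Lemma 1(a). Let $\mathcal A^0,\dots,\mathcal A^T$ be consecutive active sets, with residuals $r_t$ and $R_t=\|r_t\|^2$. Suppose that*

$$Q_K(\mathcal A^t)\le C\,(R_t-R_{t+1}+KR_t/s)\quad(t<T),\qquad \log(R_0/R_T)+TK/s\le p^{o(1)} .$$

*Let $x\sim N(\mu,I/n)$ be a fresh vector, with $\|\mu\|=o(1)$. Let $\mathcal R\subseteq\{y,r_0,\dots,r_T\}$ be such that $\frac n{2L}(\mu^\top r)^2/\|r\|^2\le\rho$ for all $r\in\mathcal R$. Then, for fixed $\ell>\rho\ge0$,*

$$P_x\Big\{\max_{r\in\mathcal R}z(x,r)\ge\ell\Big\}\le\exp\{-(\sqrt\ell-\sqrt\rho)^2L+o(L)\}.$$

*Proof.* Put $\omega_t=(R_t-R_{t+1})/R_t+K/s$, so that $\sum_t\omega_t\le p^{o(1)}$. Split $\{0,\dots,T-1\}$ into $p^{o(1)}$ intervals, each either a singleton or of total weight at most $L^{-3}$.

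Consider an interval $I$ of the second kind. Its values $R_t$ are within a factor of two of a common value $\bar R$. For $t,t'\in I$, let $r'$ be the residual on $\mathcal A^t\cup\mathcal A^{t'}$. This union adds at most $K|t-t'|$ variables to either set, so

$$\|r_t-r'\|^2\le C|t-t'|\,Q_K(\mathcal A^t),$$

and likewise for $t'$. Therefore

$$\|r_t-r_{t'}\|^2\le C\bar R\,|t-t'|\,(\omega_t+\omega_{t'}).$$

Given $t\in I$, choose nested intervals $\{t\}=I_0\subset I_1\subset\dots\subset I_J=I$ with $|I_{i+1}|\le2|I_i|$ and $J=O(\log T)=O(L)$. Let $t_i$ be the first minimizer of $\omega$ on $I_i$. Then $\omega_{t_i}\le L^{-3}/|I_i|$, so

$$\|r_{t_i}-r_{t_{i+1}}\|^2\le C\bar RL^{-3}.$$

Summing the distances shows that $r_t$ is within $C\sqrt{\bar R/L}$ of $r_{t_J}$, and $t_J$ does not depend on $t$. Giving $y$ and $r_T$ their own balls, we cover all the normalized vectors by $p^{o(1)}$ balls of radius $CL^{-1/2}$ with unit centers.

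Write $x=\mu+g$. Outside an event of probability $e^{-\omega(L)}$, we have $\|x\|\ge1-o(1)$. Also, since $T\le p^2$, outside such an event every displacement from a center has inner product with $g$ at most $L^{-1/4}\sqrt{2L/n}$ in absolute value. A score of at least $\ell$ then forces

$$|g^\top e|\ge(\sqrt\ell-\sqrt\rho-o(1))\sqrt{2L/n}$$

at some center $e$. A union bound over the centers completes the proof. ∎

The next lemma is a finite-sample form of a standard property of stopping sets (14).

**Lemma 5.** *Given some side information, let $x_1,\dots,x_k$ be independent with law $\nu$. Let $D_0\subseteq D_1\subseteq\cdots$ be a finite sequence of sets, where $D_t$ is determined by the side information and the labelled points in $D_{t-1}$, and $D_{-1}=\varnothing$. If always $\nu(D_t)\le\pi<1$, then all $k$ points belong to $\bigcup_tD_t$ with probability at most $\pi^k$.*

*Proof.* Let $\nu_t=\nu(D_t)$, and let $n_t$ count the points outside $D_t$. Given the past, these points are independent with law $\nu(\cdot\mid D_t^c)$. We have

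$$\frac{\nu_{t+1}-\nu_t}{1-\nu_t}+\frac{1-\nu_{t+1}}{1-\nu_t}\cdot\frac{\pi-\nu_{t+1}}{1-\nu_{t+1}}=\frac{\pi-\nu_t}{1-\nu_t}.$$

Hence $\{(\pi-\nu_t)/(1-\nu_t)\}^{n_t}$, with $0^0=1$, is a nonnegative martingale. It starts at $\pi^k$ and equals $1$ when $n_t=0$. ∎

We apply this lemma through a *restricted run*. Fix a set $J$ of columns, a level $\ell$, and a disjoint set of columns that are always available. At each designated step, with current residual $r$, add $\{x:z(x,r)\ge\ell\}$ to a set $D$. If this would make $\nu(D)>\pi$, halt instead. Each step uses only the always available columns and the columns of $J$ that lie in $D$.

With $y$ and the always available columns as side information, Lemma 5 bounds by $\pi^{|J|}$ the probability that all of $J$ ends up in $D$.

Call a column *listed* at an iteration if it is among the $K$ inactive columns of largest score. The restricted run agrees with the real run as long as it has not halted and every column listed by the real run is available to it.

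### D. Proof of Theorems 1(i) and 2(i)

Define $\eta>0$ by $1+4\eta=\alpha$ for the random start, and by $1+4\eta=\alpha^3/(\alpha^2+\lambda)$ for the screening start. In both cases $\alpha>1$. Take $\gamma$ small relative to $\eta$, and work on the events of Lemmas 1–3 and Eq. 6.

**Reduction to early iterations.** Lemma 1(a) gives

$$\sqrt{c_-E}-\sigma\le\sqrt R\le\sqrt{c_+E}+\sigma .$$

Call an iteration *early* if $R>c_-\eta_0s^*b^2/4$. At any other iteration $m\le\eta_0s^*$, so by Lemma 2 the algorithm cannot stop there unless $m=0$. It suffices to show that it does not stop at an early iteration. At early iterations, $m\ge1$, $\sigma^2=o(E)$ and $R\asymp E$.

Call columns outside $\mathcal A^*\cup B$ *outsiders*. In the next two steps, consider an early iteration before which fewer than $k_0$ outsiders have been listed, so that Lemma 3 applies.

**The masking factor.** We claim that

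$$\alpha w\ge1+3\eta .\tag{7}$$

For the random start, this follows from Eq. 6.

For the screening start, give the quantities at $\mathcal A^0$ the subscript $0$, and put $\mu_0=m_0/s^*\le1$. Each variable in $M_0$ is less correlated with $y$ than each variable in $F_0$. Since $|F_0|\ge m_0$ and $\|X_{\mathcal A^*}^\top u-\beta^*\|=o(1)$, Eq. 6 gives

$$E_0\le\mu_0/\alpha+O(\delta),\qquad q_0=(\lambda-1+\mu_0)/\alpha+O(\delta).$$

By Lemma 3,

$$R_0\le\frac{\alpha\mu_0}{\alpha^2+\mu_0(\lambda-1+\mu_0)}+O(\delta)\le\frac{\alpha}{\alpha^2+\lambda}+O(\delta),$$

because the middle fraction increases in $\mu_0$ on $[0,\alpha]$. At the current iteration, $R\le R_0$ and $q\le\lambda/\alpha+O(\delta)$. Therefore

$$w=1-qwE=1-qR+O(\delta)\ge\frac{\alpha^2}{\alpha^2+\lambda}-O(\delta),$$

which proves Eq. 7.

**Progress.** Put $k=\min(K,m)$. Lemma 3 and Eq. 6, with $E\le1$ and $m\le\min(|F|,s^*)$, give

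$$Q_k\ge(w-O(\delta))^2\frac{kE}m,\qquad P_k\le\frac k{|F|}\|\hat\beta_F\|^2\le\Big(\frac w{\sqrt\alpha}+O(\delta)\Big)^2\frac{kE}m .$$

Since $\alpha>1$, Eq. 5 shows that the best splice lowers $R$ by at least

$$cQ_k\ge c'(k/m)R\ge c'(K/s^*)R .\tag{8}$$

This exceeds $2\tau$, so the step is accepted. It also follows that there are $O(s^*\Lambda/K)$ such iterations.

These iterations satisfy the hypotheses of Lemma 4. If $k=K$, the bound on $Q_K$ is Eq. 8. If $k=m$, the decrease is at least $c'R$, while $Q_K\le c_+R$.

Call an iteration *exceptional* if some listed column has score below $1+\eta$. By Lemma 3 and Eq. 7,

$$\sum_{j\in M}z(x_j,r)\ge(1+2\eta)s^* .$$

The members of $M$ with score at least $1+\eta$ thus have scores summing to at least $\eta s^*$. At an exceptional iteration there are at most $k$ of them, so $Q_k\ge cR$. By Eq. 8, $R$ then falls by a constant fraction. Hence there are $O(\Lambda)$ exceptional iterations, and together they list $O(K\Lambda)=o(s^*)$ columns.

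**Few outsiders are listed.** Suppose $k_0$ outsiders are listed during early iterations. Take the first $k_0$, breaking ties by index. Let $N'$ contain those first listed at an exceptional iteration, and let $J$ contain the rest. Then $|J|=k_0-o(s^*)$, and each member of $J$ has score at least $1+\eta$ when first listed.

Condition on $\epsilon$, $B$ and $X_{\mathcal A^*\cup B}$. The outsiders are independent, with a common law $\nu$ whose density relative to $N(0,I/n)$ is at most $2$. For a fixed pair $(J,N')$, consider the restricted run in which $\mathcal A^*\cup B\cup N'$ is always available and every iteration is designated, with

$$\ell=1+\eta,\qquad \pi=e^{-(1+\eta/2)L}.$$

For the pair produced by the real run, Lemma 4 with $\mu=0$ shows that the restricted run does not halt before all of $J$ lies in $D$. There are at most $2^{k_0}\binom p{k_0}=e^{k_0L+O(s^*)}$ pairs. The event in question therefore has probability at most

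$$o(1)+\exp\{k_0L-(1+\eta/2)k_0L+o(s^*L)\}\to0 .$$

Thus whp Eq. 8 applies at every early iteration, and $\hat{\mathcal A}\supseteq\mathcal A^*$.

If $s=s^*$, each later iteration before the last lowers $R=O(s^*b^2)$ by at least $cb^2$. Indeed, $\mathcal A^*$ is the final set, and no set is visited twice. This adds $O(s^*)$ iterations. ∎

### E. Proof of Theorems 1(ii), 2(ii) and 3

Let variable $1$ be the strong one, and call the other $s'=s^*-1$ true variables *weak*. Put $W=s'b^2$ and $h=b\sum_{j\text{ weak}}x_j$. A flat signal is the case $W=1-1/s^*$.

Treat screening as a preliminary step that has residual $y$ and lists $s$ columns. For the random start, count the weak columns in $\mathcal A^0$ as listed; there are $o_P(s^*)$ of them. We show that, for every small $\gamma$, whp fewer than $k_0$ weak columns are ever listed. This proves the theorems.

Suppose that $k_0$ weak columns are listed, and consider the run up to the step at which this happens. Fewer than $k_0$ weak variables are active, so $R\ge c$ by Lemma 1(a). Also $\|\hat\beta\|\le C$, whence $P_K\le CK/s$. Eq. 5 now gives the first hypothesis of Lemma 4. The number of iterations is $O(1/\tau)=O(s^*b^2/\tau)$, so condition 4 gives the second.

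Given $h$, every weak column has mean $\mu=h/(s'b)$, and $\|\mu\|=o(1)$. For a residual $r$, put

$$\rho(r)=\frac n{2L}\frac{(\mu^\top r)^2}{\|r\|^2}=(1+o(1))\frac{\alpha\,(h^\top r)^2}{W\|r\|^2}.$$

In each case we will designate steps so that two properties hold:

- $\rho(r)\le\rho$ at all designated steps, for a constant $\rho<1$ that does not depend on $\gamma$.
- The other steps list $o(s^*)$ columns in total.

**Theorem 1(ii).** Since $\|h\|^2=W+o(1)$, we have $\rho(r)\le\alpha+o(1)$ for every $r$. Designate every step.

**Theorem 2(ii).** At the screening step, $\rho(y)=\alpha W+o(1)$, which is below $1$ by Eq. 3. Designate this step.

If the run under consideration continues past screening, then $\mathcal A^0$ contains fewer than $k_0$ weak variables. It contains variable $1$, whose correlation with $y$ is bounded away from zero; by Lemma 1(a), only boundedly many columns have so large a correlation. Thus $E_0\le W$ and $|F_0|\ge s-k_0$. By Eq. 6 and Lemma 3, every set visited satisfies

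$$R\le R_0\le\frac W{1+\lambda W/\alpha}+O(\delta).\tag{9}$$

Designate an iteration if $|x_1^\top r|\le\delta$. Since $y^\top r=R$, we then have $h^\top r=R+O(\delta)$, and so

$$\rho(r)\le\frac{\alpha}{1+\lambda W/\alpha}+O(\delta).\tag{10}$$

By Eq. 3, this is bounded away from $1$ for small $\gamma$.

At an undesignated iteration, $Q_1>\delta^2$ and $P_1\le C/s$. By Eq. 5, $R$ falls by at least $c\delta^2$. There are boundedly many such iterations, and they list $O(K)=o(s^*)$ columns.

**Theorem 3.** The function $e^{-1/\alpha}-\alpha+1$ is decreasing on $[1,\alpha_1]$. It is positive at $\alpha_1$, because $e^{-1/\alpha_1}>1/2>\alpha_1-1$. At $W=\alpha(\alpha-1)$, the quantity $W/(1+W/\alpha)$ equals $\alpha-1$. We can therefore choose $W$ satisfying Eq. 3, with $\lambda=1$, such that

$$W/(1+W/\alpha)<e^{-1/\alpha}.\tag{11}$$

Eq. 9 holds as before for the screening start.

For the random start with $K=s$, whp variable $1$ is initially inactive and $\|r_0-y\|=o(1)$. Hence $\rho(r_0)=\alpha W+o(1)$. The candidate of size $s$ consists of the $s$ inactive columns with largest score against $r_0$. Section B applies to this candidate with $u=r_0/\|r_0\|$, after conditioning also on $X_{\mathcal A^0}$. It used only that $\|u-X\beta^*\|=o(1)$ and that the columns from which the pool is drawn are independent of $u$. The upper bound in Eq. 9 therefore holds from the first splice onward.

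We next show that variable $1$ stays active from then on. Fix an $s$-set that omits it and has fewer than $k_0$ weak members. Projecting out those members leaves a squared residual norm of at least $1-O(\delta)$. The $f$ false members are independent of this residual, so the fraction they leave has the $\mathrm{Beta}((n-s)/2,f/2)$ distribution. This fraction is below a fixed $t\in(0,1)$ with probability at most $t^{n/2}e^{o(n)}$.

There are at most $e^{n/(2\alpha)+o(n)}$ such sets. Whp all of them have

$$R\ge e^{-1/\alpha}-O(\delta).$$

By Eqs. 9 and 11, none is visited when $\gamma$ is small. Thus $x_1^\top r=0$ and Eq. 10 holds at all these iterations. Designate every step.

**Few weak columns are listed.** Fix $\eta$ with $\rho<1-\eta<1$. By Lemma 1(c), every column listed by screening or by an iteration has score at least $1-\eta$.

Let $I$ consist of the first $k_0$ weak columns listed, with ties broken by index. Let $N'\subseteq I$ contain those that belong to the random start or were first listed at an undesignated step. Put $J=I\setminus N'$, so that $|J|=k_0-o(s^*)$.

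Now fix such a pair $(J,N')$. Condition on $h$, $x_1$, $\epsilon$, the false columns, and the random start if there is one. This determines $y$. We compare the conditional law of $X_I$ with the law under which its columns are independent, each distributed as $\nu=N(\mu,I/n)$.

Use the restricted run in which the false columns, variable $1$ and $N'$ are always available, with

$$\ell=1-\eta,\qquad \pi=e^{-c_1L},\qquad c_1=\tfrac12\big(\sqrt{1-\eta}-\sqrt\rho\big)^2 .$$

For the pair produced by the real run, Lemma 4 shows that the restricted run puts all of $J$ in $D$ without halting. For a fixed pair, Lemma 5 bounds the probability of this outcome under the product law by $e^{-c_1L|J|}$.

It remains to change the measure. Under the true conditional law, the rows of $X_I$ are independent with covariance $(I_{k_0}-\mathbf 1\mathbf 1^\top/s')/n$. Put

$$\phi=k_0/s',\qquad v=k_0^{-1/2}\sum_{j\in I}(x_j-\mu).$$

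The density of the true law relative to the product law is

$$(1-\phi)^{-n/2}\exp\Big\{-\frac{n\phi\|v\|^2}{2(1-\phi)}\Big\}.$$

The vector $v$ is a linear combination of the weak columns, and its coefficient vector has squared norm $1-\phi$. By Lemma 1(b), whp $\|v\|^2=(1-\phi)(1+o(1))$ simultaneously for all $I$. Wherever this relation holds, the density is at most

$$\exp\Big\{\frac n2\big(-\log(1-\phi)-\phi\big)+o(n)\Big\}\le e^{C\gamma^2s^*L}.$$

There are at most $3^{s^*}$ pairs $(J,N')$. The probability that $k_0$ weak columns are listed is therefore at most

$$o(1)+\exp\{(C\gamma^2-c_1\gamma+o(1))\,s^*L\}.$$

Neither $C$ nor $c_1$ depends on $\gamma$, so this tends to zero for every sufficiently small $\gamma$. ∎
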